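\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\gh}{\widehat\gamma_1}
\newcommand{\sg}{\overline\sigma}
\begin{document}

\begin{center}
{\Large\textbf{Large deviations and strong laws for product-limit estimators of the extreme value index under random censorship}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent The Nelson-Aalen and Kaplan-Meier versions of Hill's estimator, based on $k$ upper order statistics, are asymptotically normal when the proportion $p$ of uncensored extremes exceeds $1/2$. We show that beyond the central limit scale they behave quite unlike Hill's estimator, however light the censoring. For every $0<p<1$, and under first-order regular variation alone, we find their quantiles of order $1-e^{-m}$ for $1\ll m\ll k$. In particular, a fixed overestimation has probability $\exp\{-k^{p/(1+p)+o(1)}\}$, and we compute the rate function. We also obtain a law of the iterated logarithm and a necessary and sufficient condition for strong consistency. For asymptotically Pareto tails this condition is $k/(\log\log n)^{1+1/p}\to\infty$. A simple modification restores exponential concentration and leaves the normal limit unchanged.

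\section{\textbf{Introduction}}

\noindent Let $(X_i)$ and $(Y_i)$ be two independent sequences of independent and identically distributed (iid) positive random variables, with continuous distribution functions $F$ and $G$. The data are $Z_i:=\min(X_i,Y_i)$ and $\delta_i:=\one\{X_i\le Y_i\}$, $1\le i\le n$. Writing $\overline F:=1-F$, the tail of the $Z_i$ is $\overline H=\overline F\,\overline G$. Our standing assumption is that, for some $\gamma_1,\gamma_2>0$ and all $x>0$,
\begin{equation}\label{RV}
\overline F(tx)/\overline F(t)\to x^{-1/\gamma_1}\quad\text{and}\quad \overline G(tx)/\overline G(t)\to x^{-1/\gamma_2},\qquad t\to\infty .
\end{equation}
Put $\gamma:=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$, $p=1-q:=\gamma/\gamma_1$ and $U_H(t):=\inf\{z:H(z)\ge1-1/t\}$. The number $p\in(0,1)$ is the limiting proportion of uncensored extremes. Let $Z_{1:n}<\dots<Z_{n:n}$ be the order statistics, and let $\delta_{(j)}$ be the indicator attached to $Z_{n-j+1:n}$. Throughout, $k=k_n$ is an integer sequence with $k\to\infty$ and $k/n\to0$.

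The Nelson-Aalen and Kaplan-Meier estimators of $\overline F(Z_{n-j:n})/\overline F(Z_{n-k:n})$ are
\[
S_j:=\exp\Big\{-\sum_{i=j+1}^k\frac{\delta_{(i)}}i\Big\}\quad\text{and}\quad K_j:=\prod_{i=j+1}^k\Big(1-\frac{\delta_{(i)}}i\Big).
\]
They satisfy $(1-1/j)S_j\le K_j\le S_j$. Inserting either of them into the functional
\[
\mu(t):=\int_1^\infty\frac{\overline F(tx)}{\overline F(t)}\frac{dx}x,
\]
which tends to $\gamma_1$ as $t\to\infty$, gives an estimator of the extreme value index of the form
\begin{equation}\label{est}
\gh=\sum_{j=1}^kw_j\log\frac{Z_{n-j+1:n}}{Z_{n-k:n}} .
\end{equation}
The table lists the two Kaplan-Meier estimators of Worms and Worms (2014) and the Nelson-Aalen estimator of Brahimi \emph{et al.} (2015). The latter is given there both as an integral of the tail product-limit process and through explicit weights. The two forms are not identical, so we list both. The last column is explained in Section~\ref{sec2}, and $\gamma_E$ is Euler's constant.
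\[
\begin{array}{l|l|c}
\text{estimator}&\text{weights}&\kappa\\\hline
\text{Kaplan-Meier, first form}&w_j=\delta_{(j)}K_j/j&1\\
\text{Kaplan-Meier, second form}&w_1=K_1,\quad w_j=K_j-K_{j-1}\ (j\ge2)&1\\
\text{Nelson-Aalen, integral form}&w_1=S_1,\quad w_j=S_j-S_{j-1}\ (j\ge2)&1\\
\text{Nelson-Aalen, explicit form}&w_j=\delta_{(j)}S_j\,n^{-1}\exp\sum_{i=j+1}^n1/i&e^{\gamma_E-1}
\end{array}
\]

The existing theory of these estimators concerns weak convergence. Worms and Worms (2014) proved consistency in probability. For $p>1/2$, Brahimi \emph{et al.} (2015) obtained a normal limit with variance $p\gamma_1^2/(2p-1)$, and Beirlant \emph{et al.} (2019) and Bladt and Rodionov (2023) found the same variance for the Kaplan-Meier forms. Necir \emph{et al.} (2026) reach all values of $p$ by changing the estimator. The main competitor is the adapted Hill estimator of Beirlant \emph{et al.} (2007) and Einmahl \emph{et al.} (2008),
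\[
\gh^{(EFG)}:=\sum_{j=1}^k\log\frac{Z_{n-j+1:n}}{Z_{n-k:n}}\Big/\sum_{j=1}^k\delta_{(j)} .
\]
It has a larger asymptotic bias than \eqref{est} and a smaller variance. Delafosse and Guillou (2002) and Zhang \emph{et al.} (2018) gave sufficient conditions for the almost sure convergence of some other censored tail index estimators. For the Kaplan-Meier distribution function, large and moderate deviations hold at the usual speeds (Dinwoodie, 1993; Gao and Zhao, 2011). These results do not reach \eqref{est}, whose integrand is unbounded. To our knowledge, neither the large deviations nor the almost sure behavior of \eqref{est} has been determined.

For complete data both questions have classical answers. The estimator of Hill (1975) is weakly consistent (Mason, 1982). The probability of a fixed error decays exponentially in $k$ (Cheng, 1992; see also G\"osgens \emph{et al.}, 2026). It converges almost surely when $k/\log\log n\to\infty$, and this rate is sharp (Deheuvels \emph{et al.}, 1988).

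We show that the last two statements fail for \eqref{est} whenever $p<1$, and we find what replaces them. The reason is that a product-limit estimator passes the mass of each censored point to the points on its right. At a cost $e^{-O(m)}$, the top $m$ observations can all be censored except the largest, which then carries a weight of order $(m/k)^p$. At a similar cost, the logarithm of that observation can be too large by $m$. Together these events produce an error of order $m^{1+p}k^{-p}$, which is of order one already for $m=k^{p/(1+p)}$.

Section~\ref{sec2} gives the sharp form of this effect and its interplay with the Gaussian fluctuations. Section~\ref{sec3} draws the consequences for the estimation of $\gamma_1$. The proofs are in Section~\ref{sec4}, and three lemmas on which they rest are in the Appendix.

\section{\textbf{Main result}}\label{sec2}

\noindent We treat all weights $w_j\ge0$ that are functions of $n$, $k$ and $\delta_{(1)},\dots,\delta_{(k)}$ and satisfy, for some constant $C$ and some sequence $\kappa_n\to\kappa\in(0,\infty)$,
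\begin{equation}\label{W}
\Big|w_j-\frac{\delta_{(j)}S_j}j\Big|\le\frac{CS_j}{j^2},\qquad w_j\le\kappa_nS_j\quad(1\le j\le k),\qquad w_1\ge\kappa_n\delta_{(1)}K_1 .
\end{equation}
The four estimators above satisfy \eqref{W}, with the values of $\kappa$ shown. For the last one, note that $1/(j+1)\le n^{-1}\exp\sum_{i=j+1}^n1/i\le1/j$. Define
\[
s_n(x):=\frac{\overline F(U_H(n/x))}{\overline F(U_H(n/k))},\qquad \sigma_n^2:=p\gamma_1^2\int_1^k\frac{s_n(x)^2}{x^2}\,dx,
\]
\[
d_p:=-\int_0^\infty\frac{pq\,e^{-s}\log s}{(q+pe^{-s})^2}\,ds,\qquad c_p:=\frac{p\,e^{d_p}}{(1+p)^{1+p}} .
\]
For instance, $c_{1/2}\approx0.29$. For $1\le m\le k$ put
\[
a_n(m):=\sigma_n\sqrt{2m},\qquad e_n(m):=\kappa c_p\gamma_1\,m\,s_n(m),
\]
\[
b_n(m):=\max_{0\le t\le1}\big\{a_n(m)\sqrt{1-t}+e_n(m)\,t^{1+p}\big\}.
\]
For almost sure statements we impose the customary regularity condition
\begin{equation}\label{K}
k_n=\lfloor\alpha_n\rfloor,\qquad\alpha_n\uparrow\infty,\qquad\alpha_n/n\downarrow0 .
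\end{equation}

\begin{theorem}\label{T1}
Assume \eqref{RV} and \eqref{W}, and let $m=m_n\to\infty$ with $m/k\to0$. Suppose that the weights sum to one, or that $p>1/2$, or that $m\ge(\log k)^2$.

\noindent$(i)$ For every sequence $x_n\sim b_n(m)$,
\[
\log\PP\big(\gh-\mu(Z_{n-k:n})>x_n\big)\sim-m .
\]
$(ii)$ If $m=\log\log n$ and \eqref{K} holds, then
\[
\limsup_{n\to\infty}\frac{\gh-\mu(Z_{n-k:n})}{b_n(\log\log n)}=1\quad\text{almost surely}.
\]
\end{theorem}

\begin{remark}
The centering may be replaced by $\gamma_1$ if $\mu(t)-\gamma_1=o(b_n(m))$ uniformly for $t/U_H(n/k)\in[1/2,2]$. Under the second-order assumptions used for asymptotic normality this bias is $O(k^{-1/2})$, which suffices.
\end{remark}

\begin{remark}
Call the tails \emph{asymptotically Pareto} if $x^{1/\gamma_1}\overline F(x)$ and $x^{1/\gamma_2}\overline G(x)$ have finite positive limits, as for Burr and Fr\'echet laws. Then $s_n(x)\sim(x/k)^p$ uniformly in $x\le k$. If moreover $p<1/2$, then $b_n\sim e_n$. For the two estimators whose weights sum to one, $(ii)$ then becomes
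\[
\limsup_{n\to\infty}\frac{k^p\,(\gh-\mu(Z_{n-k:n}))}{(\log\log n)^{1+p}}=c_p\gamma_1\quad\text{almost surely}.
\]
\end{remark}

\begin{remark}
For $p>1/2$ we have $k\sigma_n^2\to p\gamma_1^2/(2p-1)$, so $a_n(m)$ is the quantile predicted by the normal limit. We have $b_n\sim a_n$ if and only if
\[
\limsup_{n\to\infty}\frac{e_n(m)}{a_n(m)}\le\min_{0<t\le1}\frac{1-\sqrt{1-t}}{t^{1+p}}=\frac{(p+1/2)^{2p+1}}{p^p(1+p)^{1+p}} .
\]
For asymptotically Pareto tails, $e_n/a_n\sim\kappa c_p(1-1/(2p))^{1/2}m^{p+1/2}k^{1/2-p}$. The Gaussian zone therefore ends at an explicit multiple of $k^{(2p-1)/(2p+1)}$. For the values $p=0.55$, $0.7$ and $0.9$ simulated by Brahimi \emph{et al.} (2015), the exponent is $1/21$, $1/6$ and $2/7$. For Hill's estimator with Pareto data, the zone contains every $m=o(k)$. A similar competition between a Gaussian term and one large value is known for sums of iid variables with stretched exponential tails (Nagaev, 1969). Here the log-observations have exponential tails, and the stretching comes from the weights.
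\end{remark}

\section{\textbf{Tail index estimation}}\label{sec3}

\noindent Let $v_n$ be the solution of $v\,s_n(v)=1$. Then $v_n=k^{p/(1+p)+o(1)}$, and $v_n\sim k^{p/(1+p)}$ for asymptotically Pareto tails. The results of this section hold for every $0<p<1$ and for all four estimators.

\begin{theorem}\label{T2}
Assume \eqref{RV} and \eqref{W}. For every $y>0$,
\[
\lim_{n\to\infty}\frac1{v_n}\log\PP\big(\gh>(1+y)\gamma_1\big)=-\Big(\frac y{\kappa c_p}\Big)^{1/(1+p)},
\]
whereas $\PP(\gh<(1-y)\gamma_1)\le e^{-ck}$ for some $c>0$ and all large $n$.
\end{theorem}

\begin{theorem}\label{T3}
Assume \eqref{RV}, \eqref{W} and \eqref{K}, and let
\[
\rho:=\inf\Big\{r>0:\sum_nn^{-1}e^{-rv_n}<\infty\Big\}\in[0,\infty].
\]
Then
\[
\limsup_{n\to\infty}\gh=\gamma_1\big(1+\kappa c_p\,\rho^{1+p}\big)\quad\text{almost surely},
\]
and $\gh\to\gamma_1$ almost surely if and only if $\rho=0$. For asymptotically Pareto tails, $\rho=\limsup k_n^{-p/(1+p)}\log\log n$, so that $\gh$ is strongly consistent if and only if
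\[
k_n/(\log\log n)^{1+1/p}\to\infty .
\]
\end{theorem}

The adapted Hill estimator does not have this defect, and it can be used to remove it. Put $\widetilde\gamma_1:=\min\{\gh,\ \gh^{(EFG)}+k^{-1/4}\}$.

\begin{proposition}\label{P1}
Assume \eqref{RV} and \eqref{W}, and let $\gamma_1^*$ be $\gh^{(EFG)}$ or $\widetilde\gamma_1$. For every $y>0$ there is $c>0$ such that $\PP(|\gamma_1^*-\gamma_1|>y)\le e^{-ck}$ for large $n$. If \eqref{K} holds and $k/\log\log n\to\infty$, then $\gamma_1^*\to\gamma_1$ almost surely.
\end{proposition}

Whenever $\gh$ and $\gh^{(EFG)}$ are both $\sqrt k$-consistent, $\PP(\widetilde\gamma_1=\gh)\to1$. Thus $\widetilde\gamma_1$ keeps the limit law of $\gh$, including its smaller bias.

\begin{remark}
Take $k=\lfloor(\log\log n)^2\rfloor$. For all $F$ and $G$ satisfying \eqref{RV}, the adapted Hill estimator converges almost surely, while $\limsup\gh=\infty$ almost surely.
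\end{remark}

\begin{remark}
Theorem~\ref{T2} separates estimators that have the same limit law. For the explicit Nelson-Aalen weights, $\kappa\approx0.655$. Their exponent is therefore larger than that of the other three estimators by the factor $\kappa^{-1/(1+p)}$, which lies between $1.23$ and $1.53$.
\end{remark}

\begin{remark}
For exact Pareto laws, the $k$ log-excesses form a sample of exponential lifetimes with mean $\gamma_1$, censored by exponential variables with mean $\gamma_2$. The first estimator in the table is then the ordinary Kaplan-Meier mean $\widehat\mu_k$ of that sample. Hence
\[
\log\PP\big(\widehat\mu_k>(1+y)\gamma_1\big)\sim-(yk^p/c_p)^{1/(1+p)} .
\]
The strong law of large numbers extends to Kaplan-Meier integrals (Stute and Wang, 1993). Cram\'er's theorem does not, even in this simplest model.
\end{remark}

\section{\textbf{Proofs}}\label{sec4}

\noindent The variables $\xi_i:=-\log\overline H(Z_i)$ are standard exponential, and $\log Z_i=V(\xi_i)$ almost surely, where $V(u):=\log U_H(e^u)$. We write $dV$ for the measure giving mass $V(v)-V(u)$ to $[u,v)$. Let
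\[
\pi(u):=\PP(\delta_1=1\mid\xi_1=u),\qquad\lambda(u):=\int_0^u\pi(v)\,dv,\qquad u_x:=\log(n/x).
\]
Since $-\log\overline F(z)=\EE[\delta_1\one\{Z_1\le z\}/\overline H(Z_1)]=\lambda(-\log\overline H(z))$, we have
\[
s_n(x)=e^{\lambda(u_k)-\lambda(u_x)},\qquad\widetilde\mu(u):=\mu(e^{V(u)})=\int_{[u,\infty)}e^{\lambda(u)-\lambda(v)}dV(v).
\]
As $0\le\pi\le1$, $s_n(x)$ is nondecreasing and $s_n(x)/x$ is nonincreasing. Apply Potter's inequalities (de Haan and Ferreira, 2006, Proposition B.1.9) to $U_H$ and $\overline F\circ U_H$. They give $\epsilon_n\to0$ such that, for $v\ge u\ge u_k-2$,
\begin{equation}\label{Potter}
|V(v)-V(u)-\gamma(v-u)|+|\lambda(v)-\lambda(u)-p(v-u)|\le\epsilon_n(1+v-u).
\end{equation}
Integration by parts then shows that, as $u\to\infty$,
\begin{equation}\label{Kar}
e^u\int_u^\infty e^{-v}d\lambda(v)\to p\quad\text{and}\quad e^u\int_{[u,\infty)}e^{-v}dV(v)\to\gamma .
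\end{equation}

Let $m\to\infty$ with $m/k\to0$. Put $J:=\lfloor\sqrt m\rfloor$, and choose integers $L$ with $L/m\to\infty$ so slowly that
\begin{equation}\label{L}
L\le m^{5/4},\qquad L/k\to0,\qquad\epsilon_nL/m\to0 .
\end{equation}
Set $u^*:=u_{2L}$ and $\sg^2:=p\gamma_1^2\int_L^ks_n(x)^2x^{-2}dx$. The two monotonicity properties of $s_n$ give
\begin{equation}\label{sig}
\begin{gathered}
s_n(L)\le m^{1/4}s_n(m),\qquad0\le\sigma_n-\sg\le Cs_n(L),\qquad m\sg^2\le Cm/L\to0,\\
s_n(x)\le C\sg\sqrt x\quad\text{for }2L\le x\le2k .
\end{gathered}
\end{equation}
In particular $k^{-1/2}\le C\sg$. Here and below, $c$ and $C$ are positive constants that may change from line to line.

For the strong laws we need estimates that are uniform over the \emph{block} of integer pairs $(n',k')$ with
\[
(1-m^{-2})n\le n'\le n,\qquad(1-m^{-1})k\le k'\le k .
\]
Under \eqref{K} and for large $n$, the block contains $(n',k_{n'})$ for every $n'$ in this range. Random quantities, such as the ordered values $\xi_{(1)}>\xi_{(2)}>\cdots$, the indicators $\delta_{(j)}$, the $S_j$ and $\gh$, refer to the first $n'$ observations and to $k'$. Deterministic quantities refer to $(n,k)$. We write $\theta:=\xi_{(k'+1)}$.

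An event is \emph{negligible} if its probability is $O(e^{-Km})$ for every $K$. A random term is $o_m(z_n)$ if, for every $\eta>0$, the event that its modulus exceeds $\eta z_n$ somewhere in the block is negligible. Applied to random terms, $O$ and $o$ denote deterministic bounds that hold throughout the block outside a negligible event.

\subsection{Proof of Theorem \ref{T1}}

We first write the error as a sum of iid bounded variables plus a term carried by the $L+1$ largest observations. We then combine the tails of these two parts, and finally pass to almost sure statements.

\subsubsection{\textbf{Representation of} $\gh$}

This step uses only \eqref{RV}, \eqref{W} and $1\ll m\ll k$. With $W_j:=w_1+\dots+w_j$ and $\Delta_j:=V(\xi_{(j)})-V(\xi_{(j+1)})$, we have
\[
\gh=T+\sum_{L<j\le k'}W_j\Delta_j,\qquad T:=\sum_{j\le L}W_j\Delta_j\ge0 .
\]
Let $N_i(v):=\delta_i\one\{\xi_i\le v\}$ and $R_i(v):=\one\{\xi_i\ge v\}$, and define the martingales
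\[
M_i(v):=\int_{(u_k-1,v]}e^w\,\{dN_i(w)-R_i(w)\,d\lambda(w)\}.
\]
Let $N$, $R$ and $M$ be the corresponding sums over $i\le n'$. Put $\widehat\lambda(v):=\int_{(u_k-1,v]}dN/R$ and $\widehat S(v):=\exp\{\widehat\lambda(\theta)-\widehat\lambda(v)\}$, so that $\widehat S=S_j$ on $[\xi_{(j+1)},\xi_{(j)})$. Finally let $y(v):=me^v/n$.

Lemma~\ref{L2} gives, for $\theta\le v\le u_L+1$,
\begin{equation}\label{lin}
\widehat S(v)=e^{\lambda(\theta)-\lambda(v)}\Big\{1-\frac{M(v)-M(\theta)}{n'}+O\big(y(v)^{3/5}\big)\Big\}.
\end{equation}
It also gives, uniformly in $L\le j\le k'$,
\begin{equation}\label{pos}
\xi_{(j+1)}=u_j+o(1),\qquad S_j=(1+o(1))s_n(j).
\end{equation}
In particular $\xi_{(L+1)}>u^*$, and $|\theta-u_k|\le\eta_n$ for some deterministic $\eta_n\to0$.

\emph{Removing the weights.} By \eqref{W}, $w_j=S_j-S_{j-1}+O(S_j/j^2)$. Hence $W_L\le CS_L$. Since $S_{k'}=1$ and $p<1$, relations \eqref{pos} and \eqref{Potter} give, for $j\ge L$,
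\[
W_j-S_j=W_{k'}-1+O\Big(\sum_{j<i\le k'}\frac{s_n(i)}{i^2}\Big)=W_{k'}-1+O\Big(\frac{s_n(j)}j\Big).
\]
Taking $j=L$ shows that $W_{k'}-1=O(s_n(L))$. The sum of the $\Delta_j$ over a dyadic range of indices $j>L$ is $O(1)$, and $s_n(j)/j$ decreases geometrically along these ranges. Therefore
\[
\sum_{j>L}(W_j-S_j)\Delta_j=O(r_n),
\]
where $r_n:=s_n(L)$ if the weights sum to one, and $r_n:=s_n(L)\log(k/L)$ otherwise. In both cases $r_n\to0$.

\emph{The linear term.} We have $\sum_{j>L}S_j\Delta_j=\int_{[\theta,u^*)}\widehat S\,dV+O(s_n(L))$, and we insert \eqref{lin}. The leading term contributes $\widetilde\mu(\theta)+O(s_n(L))$. By \eqref{sig}, $e^{\lambda(\theta)-\lambda(v)}\le C\sg\sqrt{m/y(v)}$ on $[\theta,u^*)$. So the remainder contributes at most
\[
C\sg\sqrt m\int_{[\theta,u^*)}y(v)^{1/10}dV(v)\le C\sg\sqrt m\,(m/L)^{1/10}=o(\sg\sqrt m).
\]
In the middle term we want to replace $\theta$ by $u_k$. The increment of $M_i$ over $[u_k-\eta_n,u_k+\eta_n]$ is bounded by $Cn/k$ and has variance at most $C\eta_nn/k$. Apply Bernstein's inequality with Doob's inequality in $v$, and then the inequality of Etemadi (1985) in $n'$. This yields
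\[
\PP\Big(\max_{n'\le n}\sup_{|v-u_k|\le\eta_n}|M(v)-M(u_k)|>\eta n\sqrt{m/k}\Big)\le C\exp\Big\{-\frac{c\eta^2m}{\eta_n+\eta\sqrt{m/k}}\Big\},
\]
so this event is negligible for each $\eta>0$. The middle term thus contributes $(1+o(1))\Gamma(n')+o_m(\sg\sqrt m)$, where $\Gamma(n'):=\sum_{i\le n'}g_i$ and
\[
g_i:=-\frac1n\int_{[u_k,u^*)}e^{\lambda(u_k)-\lambda(v)}\{M_i(v)-M_i(u_k)\}\,dV(v).
\]
By Fubini's theorem, $g_i=-\int_{(u_k,u^*)}f\,(dN_i-R_i\,d\lambda)$, with
\[
0\le f(u_x):=\frac{s_n(x)\widetilde\mu(u_x)-s_n(2L)\widetilde\mu(u^*)}x\le\frac{Cs_n(x)}x\le\frac{C\sg}{\sqrt x}.
\]
The $g_i$ are iid and centered, and $g_i$ is constant on $\{\xi_i\ge u^*\}$. Moreover $n\EE g_1^2=\int_{u_k}^{u^*}ne^{-w}f(w)^2d\lambda(w)$. The logarithm of $s_n(x)^2/x$ is Lipschitz as a function of $w=u_x$. By \eqref{Potter}, its integrals against $d\lambda$ and against $p\,dw$ are therefore asymptotically equivalent. Since $\widetilde\mu\to\gamma_1$, we obtain
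\begin{equation}\label{g}
|g_i|\le\frac{C\sg}{\sqrt L},\qquad n\EE g_1^2\le C\sg^2,\qquad(n\EE g_1^2)^{1/2}=(1+o(1))\sigma_n+O(s_n(L)).
\end{equation}
By the maximal form of Bernstein's inequality,
\begin{equation}\label{Gam}
\Gamma(n')=o_m(z_n)\quad\text{whenever}\quad z_n/(\sg\sqrt m)\to\infty .
\end{equation}
This absorbs the factor $1+o(1)$ in front of $\Gamma(n')$, and we arrive at
\begin{equation}\label{rep}
\gh-\widetilde\mu(\theta)=\Gamma(n')+T+o_m(\sg\sqrt m)+O(r_n).
\end{equation}
Since $T\ge0$, $\sg\sqrt m\to0$ and $r_n\to0$, it follows that
\begin{equation}\label{low}
\gh\ge\gamma_1+o_m(1).
\end{equation}

\emph{The top term.} Let $\mathcal C:=\{\delta_{(2)}=\dots=\delta_{(J)}=0\}$ and
\[
Q:=\Big(\frac Lm\Big)^p\exp\Big\{-\sum_{J<j\le L}\frac{\delta_{(j)}}j\Big\},
\]
\[
\zeta^+:=\frac{pQ}{c_pm}\sum_{j\le J}\big(1+\xi_{(j)}-\xi_{(J+1)}\big),\qquad
\zeta^-:=\frac{pQ}{c_pm}\big(\xi_{(1)}-\xi_{(2)}-1\big)_+\delta_{(1)}\one_{\mathcal C}.
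\]
By \eqref{pos}, \eqref{Potter} and \eqref{L}, $S_J=(1+o(1))s_n(m)Q$. Now
\[
T=\sum_{j\le J}w_j\{V(\xi_{(j)})-V(\xi_{(J+1)})\}+\sum_{J<j\le L}W_j\Delta_j .
\]
The probability that $J+1$ of $\xi_1,\dots,\xi_n$ exceed $u^*+m^{2/3}$ is at most $(2Le^{-m^{2/3}})^{J+1}$, so this event is negligible. The second sum is therefore $O(m^{2/3}s_n(L))=o(ms_n(m))$. In the first sum, $w_j\le(\kappa+o(1))S_J$ for all $j\le J$. On $\mathcal C$ we have $K_1=K_J$, and hence $w_1\ge(\kappa-o(1))\delta_{(1)}S_J$. Write $a_n$, $e_n$, $b_n$ for the values of these functions at $m$. By \eqref{Potter} and $\gamma=p\gamma_1$, there is a deterministic $\eta_n'\to0$ such that, outside a negligible event,
\begin{equation}\label{top}
(1-\eta_n')e_n\zeta^-\le T\le(1+\eta_n')e_n\zeta^++\eta_n'e_n .
\end{equation}

\subsubsection{\textbf{Tail probabilities}}

Each of the three alternative hypotheses of the theorem gives $r_n=o(b_n)$. If the weights sum to one or $m\ge(\log k)^2$, then $r_n\le m^{3/4}s_n(m)=o(e_n)$. If $p>1/2$ and $m<(\log k)^2$, then $r_n=k^{-p+o(1)}=o(\sigma_n)$. Put
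\[
X^\pm(n'):=\Gamma(n')+(1\pm\eta_n')e_n\zeta^\pm .
\]
Then \eqref{rep} and \eqref{top} give
\begin{equation}\label{sand}
X^-(n')+o_m(b_n)\le\gh-\widetilde\mu(\theta)\le X^+(n')+o_m(b_n).
\end{equation}

Pass to a subsequence along which $a_n/b_n\to A$ and $e_n/b_n\to B$. The function
\[
h(r):=\max\{A\sqrt{r_1}+Br_2^{1+p}:r_1,r_2\ge0,\ r_1+r_2=r\}
\]
is continuous and strictly increasing, with $h(1)=1$. We claim that
\begin{equation}\label{ld}
m^{-1}\log\PP(X^\pm(n)>yb_n)\to-h^{-1}(y),\qquad y>0 .
\end{equation}
If $A=0$, then $\Gamma(n)=o_m(b_n)$ by \eqref{Gam}, and the claim follows from Lemma~\ref{L1}.

Let $A>0$. Since $\sqrt m\,s_n(L)=o(e_n)$, \eqref{g} gives $n\EE g_1^2\sim\sigma_n^2$ and $|g_i|=o(\sigma_n/\sqrt m)$. Kolmogorov's exponential bounds then give $\PP(\Gamma(n)>a_n\sqrt{r_1})=e^{-r_1m+o(m)}$ for $r_1>0$. On the event $\{\xi_{(L+1)}>u^*\}$, whose complement is negligible, $\Gamma(n)$ is a function of the $n-L$ smallest observations and their indicators. Given these, the law of $\zeta^\pm$ depends only on $\xi_{(L+1)}$. By Lemma~\ref{L1},
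\[
\PP\big(\Gamma(n)>a_n\sqrt{r_1},\ \zeta^\pm>r_2^{1+p}\big)=e^{-(r_1+r_2)m+o(m)},\qquad r_1,r_2>0 .
\]
The same holds if one constraint is dropped and its $r_i$ is set to zero. This gives the lower bound in \eqref{ld}. For the upper bound, let $r<h^{-1}(y)$. For large $n$, the event $X^\pm(n)>yb_n$ implies
\[
(\Gamma(n)_+/a_n)^2+(\zeta^\pm)^{1/(1+p)}>r .
\]
For any $\eta>0$, this event is covered by finitely many of the preceding ones with $r_1+r_2\ge r-\eta$. This proves \eqref{ld}. Assertion $(i)$ follows from \eqref{sand}, \eqref{ld} and the continuity of $h^{-1}$ at $1$.

Next we extend the upper bound to the whole block. Consider the first $n'$ in the block at which $X^+(n')>yb_n$ and $\xi_{(L+1)}>u^*$. The remaining observations are independent of the past, and there are at most $n/m^2$ of them. The probability that one of them exceeds $u^*$ is at most $2L/m^2$. By Chebyshev's inequality, the probability that their $g_i$ sum to less than $-\sg$ is at most $C/m^2$. If neither happens, then $\zeta^+$ is unchanged and $X^+(n)>yb_n-\sg$. So, for large $n$, such an $n'$ exists with probability at most $2\PP(X^+(n)>yb_n-\sg)$.

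Whatever $A$ and $B$ are, $h(r)\le r^2$ for $r\ge1$ and $h(r)\ge r^2$ for $r\le1$. Along the full sequence we therefore have
\begin{align}
\limsup m^{-1}\log\PP\Big(\max_{\rm block}\{\gh-\widetilde\mu(\theta)\}>yb_n\Big)&\le-\sqrt y,\qquad y>1,\label{max}\\
\liminf m^{-1}\log\PP\big(X^-(n)>yb_n\big)&\ge-\sqrt y,\qquad0<y<1.\label{min}
\end{align}

\subsubsection{\textbf{The law of the iterated logarithm}}

Let $m=\log\log n$. Since $\lambda$ is Lipschitz, \eqref{K} implies that $s_{n'}(x)\sim s_n(x)$, uniformly in $x\le k_n$, when $n'\sim n$. Hence $b_{n'}(\log\log n')\sim b_n$ throughout the block. For $y>1$, the probability in \eqref{max} is eventually at most $(\log n)^{-1-c}$. Lemma~\ref{L3} shows that the upper limit in $(ii)$ is at most $1$.

For the reverse inequality take $n=n_i:=(i!)^2$, so that $m\sim\log i$. Define $X_i^*$ like $X^-(n_i)$, but using only the observations with indices in $(n_{i-1},n_i]$. The $X_i^*$ are independent. The omitted observations contribute to $\Gamma(n_i)$ a sum with variance at most $C\sg^2i^{-2}$. The probability that one of them exceeds $u^*$ is at most $2Li^{-2}$. Hence, for every $\eta>0$ and large $i$,
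\[
\PP\big(|X_i^*-X^-(n_i)|>\eta b_{n_i}\big)\le i^{-3/2}.
\]
By \eqref{min}, $\sum_i\PP(X_i^*>(1-2\eta)b_{n_i})=\infty$. Negligible events have summable probabilities along $(n_i)$. The two Borel-Cantelli lemmas and \eqref{sand} now show that the upper limit is at least $1-4\eta$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}

By \eqref{Potter}, $v_n=k^{p/(1+p)+o(1)}$ and $\sigma_n^2=k^{-\min(1,2p)+o(1)}$. Take $m=rv_n$ with $r>0$. Then $(\log k)^2\le m=o(k)$ for large $n$, $a_n(m)\to0$ and $ms_n(m)\to r^{1+p}$. Thus
\begin{equation}\label{bv}
b_n(rv_n)\to\kappa c_p\gamma_1r^{1+p}.
\end{equation}
By \eqref{pos}, $\widetilde\mu(\theta)=\gamma_1+o_m(1)$. The first assertion now follows from Theorem~\ref{T1}$(i)$.

Let $P_n:=\PP(\gh<(1-y)\gamma_1)$. By \eqref{low}, $m^{-1}\log P_n\to-\infty$ for every sequence $m$ with $1\ll m\ll k$. If $\log P_n=o(k)$ along a subsequence, then the choice $m=\max(\sqrt k,-\log P_n)$ on that subsequence gives a contradiction. \hfill$\Box$

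\subsection{Proof of Theorem \ref{T3}}

\emph{Upper bound.} Let $r>\rho$, $\eta>0$ and $m=rv_n$. Note that $v_{n'}\sim v_n$ when $n'\sim n$. By \eqref{max}, \eqref{bv} and \eqref{low}, the probability that $\gh$ leaves the interval
\[
[\gamma_1-\eta,\ \gamma_1(1+\kappa c_pr^{1+p})+\eta]
\]
somewhere in the block is at most $e^{-rv_n}$ for large $n$. As $\sum n^{-1}v_n^2e^{-rv_n}<\infty$, Lemma~\ref{L3} shows that $\gh$ eventually stays in this interval. This proves the upper bound, and also strong consistency when $\rho=0$.

\emph{Lower bound.} Let $0<r<r'<r''<\rho$. Take $\nu_0$ large, and let $\nu_i$ be the least $n$ with $n/\alpha_n\ge8\nu_{i-1}$. For $\nu_{i-1}\le n<\nu_i$ we have $v_n\ge\alpha_n^{p/2}\ge(n/8\nu_{i-1})^{p/2}$. The sum of $n^{-1}e^{-(r''-r')v_n}$ over this range is therefore bounded in $i$. Let $n_i$ minimize $v_n$ over the range. Since $\sum n^{-1}e^{-r''v_n}=\infty$, we get $\sum_ie^{-r'v_{n_i}}=\infty$. This series diverges over the even $i$ or over the odd $i$, and we keep only that parity. By construction $n_i/k_{n_i}\ge8n_{i-2}$.

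Put $z_i:=\log(n_i/k_{n_i})-1$. Compute the estimator, with the $k$ and the weight functions belonging to $n_i$, from the observations with indices in $(n_{i-2},n_i]$. Let $\mathcal E_i$ be the event that it exceeds $\gamma_1(1+\kappa c_pr^{1+p})$ and that more than $k_{n_i}$ of these $\xi$'s exceed $z_i$. The second requirement fails with probability at most $e^{-ck_{n_i}}$. Since $n_i-n_{i-2}\sim n_i$, Theorem~\ref{T2} gives $\PP(\mathcal E_i)\ge e^{-r'v_{n_i}}$ for large $i$. The $\mathcal E_i$ are independent, so infinitely many of them occur almost surely.

Let $\mathcal E_i'$ be the event that none of the first $n_{i-2}$ $\xi$'s exceeds $z_i$. It is independent of $(\mathcal E_j)_{j\ge i}$, and $\PP(\mathcal E_i')\ge1-e/8>1/2$. Splitting according to the last index at which $\mathcal E_i$ occurs gives
\[
\PP\Big(\bigcup_{i_1\le i\le i_2}\mathcal E_i\cap\mathcal E_i'\Big)\ge\frac12\PP\Big(\bigcup_{i_1\le i\le i_2}\mathcal E_i\Big).
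\]
On $\mathcal E_i\cap\mathcal E_i'$, the estimator just computed coincides with $\gh$ at time $n_i$. Thus $\gh>\gamma_1(1+\kappa c_pr^{1+p})$ infinitely often with probability at least $1/2$. By the Hewitt-Savage law this probability is one. Now let $r\uparrow\rho$.

\emph{Asymptotically Pareto tails.} Here we may replace $v_n$ by the nondecreasing sequence $k_n^{p/(1+p)}$ in the definition of $\rho$. The series converges if $r>\limsup v_n^{-1}\log\log n$. Its $n$th partial sum is at least $ce^{-rv_n}\log n$, which is unbounded if $r$ is smaller than this upper limit. \hfill$\Box$

\subsection{Proof of Proposition \ref{P1}}

Let $1\ll m\ll k$. By Lemma~\ref{L2}, $\widehat\lambda-\lambda$ is constant up to $o(1)$ on $[\theta,\xi_{(L+1)}]$, and $R(v)\sim ne^{-v}$ there. Since $R$ is monotone, integration by parts and \eqref{Kar} give
\[
\sum_{L<j\le k'}\delta_{(j)}=\int_{(\theta,\xi_{(L+1)}]}R\,d\widehat\lambda=pk+o(k),\qquad\sum_{L<j\le k'}j\Delta_j=\gamma k+o(k).
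\]
Also $\sum_{j\le L}j\Delta_j\le C\Sigma$, where $\Sigma:=\sum_{i\le n}(1+\xi_i-u^*)\one\{\xi_i>u^*\}$. As $\EE e^{\Sigma/2}\le e^{CL}$, we have $\Sigma=o_m(k)$. The numerator of $\gh^{(EFG)}$ is $\sum_{j\le k'}j\Delta_j$, so $\gh^{(EFG)}=\gamma_1+o_m(1)$. By \eqref{low}, the same holds for $\widetilde\gamma_1$. The exponential bound follows as at the end of the proof of Theorem~\ref{T2}. The almost sure convergence follows from Lemma~\ref{L3} with $m=\log\log n$. \hfill$\Box$\bigskip

\noindent\textbf{Concluding notes}\medskip

\noindent The central limit theorem suggests that product-limit estimators obtain their smaller bias in exchange for a constant factor in the variance. In the upper tail the loss is larger: the speed of the large deviations drops from $k$ to about $k^{p/(1+p)}$, and more order statistics are needed for strong consistency. Capping by the adapted Hill estimator removes this loss. We have not identified the rate function of the lower deviations at speed $k$. That question, and the corresponding theory for moment estimators in the other domains of attraction, are left open.

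\section{\textbf{Appendix}}

\noindent We keep the notation of Section~\ref{sec4}. The first lemma is the heart of the argument. Under \eqref{RV} the function $\pi$ need not converge to $p$, so the $\delta_{(j)}$ cannot simply be treated as independent Bernoulli variables. We use instead an exact identity, a case of the exponential martingale of a counting process, in which $\pi$ enters only through $\lambda$.

\begin{lemma}\label{L1}
Let $n'=n$. For every $r>0$, uniformly in $u\ge u^*$,
\[
m^{-1}\log\PP\big(\zeta^\pm>r^{1+p}\mid\xi_{(L+1)}=u\big)\to-r .
\]
\end{lemma}

\begin{proof}
All probabilities are conditional on $\xi_{(L+1)}=u$. The pairs $(\xi_{(j)},\delta_{(j)})$, $j=L,\dots,1$, form a Markov chain. Indeed $\xi_{(j)}=\xi_{(j+1)}+E_j/j$ with iid standard exponential $E_j$, and, given the $\xi$'s, the $\delta_{(j)}$ are independent with means $\pi(\xi_{(j)})$.

Put $\phi(v):=\lambda(v)-pv$. For $0\le z_j\le1$, let $\beta_j:=j(1-z_j)/(q+pz_j)$. With $0^0:=1$, we have
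\begin{equation}\label{id}
\EE\Big[z_j^{\delta_{(j)}}\exp\big\{\beta_j(\phi(\xi_{(j)})-\phi(\xi_{(j+1)}))\big\}\Bigm|\xi_{(j+1)}=w\Big]=q+pz_j .
\end{equation}
To see this, note that $j\{1-(1-z_j)\pi(v)\}=(q+pz_j)(j-\beta_j\phi'(v))$. The left side of \eqref{id} is therefore $q+pz_j$ times
\[
\int_w^\infty(j-\beta_j\phi'(v))\,e^{-j(v-w)+\beta_j(\phi(v)-\phi(w))}dv,
\]
and this integral equals $1$ because $\phi(v)=o(v)$.

Fix $t>0$. Take $z_j=e^{-tm/j}$ for $J<j\le L$, and $z_1=1$. For $2\le j\le J$, either take all $z_j=1$ and set $\chi:=1$, or take all $z_j=0$ and set $\chi:=\one_{\mathcal C}$. Iterating \eqref{id} and summing by parts, with $\beta_0:=0$, we obtain
\begin{equation}\label{mel}
\EE\big[Q^{tm}\chi e^{D_t}\big]=\Big(\frac Lm\Big)^{ptm}\prod_{j\le L}(q+pz_j),\qquad
D_t:=\sum_{j\le L}(\beta_j-\beta_{j-1})\{\phi(\xi_{(j)})-\phi(u)\}.
\end{equation}

For $j>J$ we have $\beta_j=j\psi(tm/j)$, where $\psi(s):=(1-e^{-s})/(q+pe^{-s})$. Since $\psi(s)-s\psi'(s)$ is bounded, $|\beta_j-\beta_{j-1}|\le C$ for $j\ne J+1$. At $j=J+1$ the bound is $C(J+1)$. By \eqref{Potter} and the monotonicity of $\xi_{(j)}$,
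\[
|D_t|\le C\epsilon_n\sum_{j\le L}(1+\xi_{(j)}-u)=C\epsilon_n(L+E_1+\dots+E_L).
\]
By \eqref{L}, $\EE e^{K|D_t|}=e^{o(m)}$ for every fixed $K$.

Let $\ell(s):=\log(q+pe^{-s})$. Two integrations by parts give, as $x\to\infty$,
\[
\int_0^x\ell(1/z)\,dz=\int_{1/x}^\infty\frac{\ell(s)}{s^2}\,ds=-p\log x-p+d_p+o(1).
\]
Since $\ell$ is bounded and monotone, $\sum_{j\le L}\log(q+pz_j)=tm\int_0^{L/(tm)}\ell(1/z)\,dz+O(J)$. The right side of the first equation in \eqref{mel} is therefore $e^{m\Psi(t)+o(m)}$, where
\[
\Psi(t):=t(p\log t-p+d_p).
\]
For $s>1$, H\"older's inequality and \eqref{mel}, used at $t/s$ and at $st$, give
\[
e^{ms\Psi(t/s)+o(m)}\le\EE[Q^{tm}\chi]\le e^{m\Psi(st)/s+o(m)} .
\]
Letting $s\downarrow1$, we conclude that for both choices of $\chi$ and all $t>0$,
\begin{equation}\label{Psi}
m^{-1}\log\EE[Q^{tm}\chi]\to\Psi(t).
\end{equation}

From now on let $t:=r/(1+p)$. The variable $\Xi:=(J+E_1+\dots+E_J)/m$ is independent of $Q$, and $\zeta^+>r^{1+p}$ means $Q\Xi>e^{d_p}t^{1+p}$. The bound $x^t\le(t/es)^te^{sx}$, with $s\uparrow1$, gives $\EE\Xi^{tm}\le e^{m(t\log t-t)+o(m)}$. By Markov's inequality and \eqref{Psi},
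\[
m^{-1}\log\PP(\zeta^+>r^{1+p})\le\Psi(t)+t\log t-t-t\{d_p+(1+p)\log t\}+o(1)=-r+o(1).
\]

For the lower bound we tilt as in the G\"artner-Ellis theorem. Consider the probability measure with density proportional to $Q^{tm}\one_{\mathcal C}$. By \eqref{Psi} and Chernoff's bound, $\log Q\to\Psi'(t)=p\log t+d_p$ in probability under this measure. Since $\Psi(t)-t\Psi'(t)=-pt$, we get, for every $\eta>0$,
\[
\PP\big(\mathcal C,\ Q>e^{d_p-\eta}t^p\big)\ge e^{-m(pt+\eta t)+o(m)} .
\]
Given the chain down to $j=2$, the event $\{\delta_{(1)}=1,\ \xi_{(1)}-\xi_{(2)}>1+e^\eta tm\}$ has probability at least $(p/2)\exp(-1-e^\eta tm)$, by \eqref{Kar}. On the intersection of the two events, $\zeta^->r^{1+p}$. Let $\eta\downarrow0$. Since $\zeta^-\le\zeta^+$, the lemma follows.
\end{proof}

\begin{lemma}\label{L2}
Outside a negligible event, uniformly over the block and over $u_k-1\le v\le u_L+1$,
\[
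e^vR(v)/n'=1+O\big(y(v)^{7/15}\big),\qquad M(v)/n'=O\big(y(v)^{7/15}\big),
\]
\[
\widehat\lambda(v)-\lambda(v)+\lambda(u_k-1)=M(v)/n'+O\big(y(v)^{3/5}\big).
\]
\end{lemma}

\begin{proof}
On this range $y(v)\le em/L\to0$. Define a grid by $t_0:=u_k-1$ and $t_{l+1}:=t_l+h_l$, where $h_l:=y_l^{2/3}$ and $y_l:=y(t_l)$, for as long as $t_l\le u_L+1$. Consider the inequalities
\begin{align*}
|e^{t_l}R(t_l)-n'|&\le ny_l^{7/15},&|M(t_l)|&\le ny_l^{7/15},\\
e^{t_l}\{R(t_l)-R(t_{l+1})\}&\le2nh_l,&|M(t_{l+1})-M(t_l)|&\le ny_l^{4/5}.
\end{align*}
Each concerns a sum of iid terms bounded by $Ce^{t_l}$. Their variances are at most $Ce^{t_l}$ in the first line and $Ce^{t_l}h_l$ in the second. Since $ne^{-t_l}=m/y_l$, the maximal Bernstein inequality shows that each fails for some $n'\le n$ with probability at most $2\exp(-cmy_l^{-1/15})$. At most $Cy^{-2/3}$ of the $y_l$ lie in $[y,ey]$. The total failure probability is thus at most $\exp\{-cm(L/m)^{1/15}\}$, and the exceptional event is negligible.

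Suppose all these inequalities hold, and put $\varphi(v):=n'e^{-v}/R(v)-1$. On the cell $(t_l,t_{l+1}]$, the oscillation of $\varphi$ and the total variation of $M/n'$ are both $O(h_l)$. This gives the first two assertions. Moreover,
\[
\widehat\lambda(v)-\lambda(v)+\lambda(u_k-1)-\frac{M(v)}{n'}=\frac1{n'}\int_{(t_0,v]}\varphi\,dM .
\]
A full cell contributes at most $C(y_l^{7/15}y_l^{4/5}+h_l^2)\le Ch_ly_l^{3/5}$ to the right side. The last, incomplete cell contributes at most $Ch_l\le Cy(v)^{3/5}$. Finally, the sum of $h_ly_l^{3/5}$ over the full cells is at most $\int_{-\infty}^vy(w)^{3/5}dw=\frac53y(v)^{3/5}$.
\end{proof}

\begin{lemma}\label{L3}
Let $m_n\to\infty$, with $m_{n'}\sim m_n$ whenever $n'\sim n$. Given events $\mathcal F_n$, let $\mathcal G_n$ be the union of the $\mathcal F_{n'}$ over $(1-m_n^{-2})n\le n'\le n$. If $\sum_nn^{-1}m_n^2\PP(\mathcal G_n)<\infty$, then almost surely only finitely many $\mathcal F_n$ occur.
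\end{lemma}

\begin{proof}
The series $\sum n^{-1}m_n^2\one_{\mathcal G_n}$ converges almost surely. If $\mathcal F_{n'}$ occurs and $n'$ is large, then $\mathcal G_n$ occurs for all $n'\le n\le(1+m_{n'}^{-2}/2)n'$. These indices contribute at least $1/4$ to the tail of the series starting at $n'$. This can happen for only finitely many $n'$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beirlant, J., Guillou, A., Dierckx, G. and Fils-Villetard, A., 2007. Estimation of the extreme value index and extreme quantiles under random censoring. \emph{Extremes} \textbf{10}, 151-174.

Beirlant, J., Worms, J. and Worms, R., 2019. Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. \emph{J. Statist. Plann. Inference} \textbf{202}, 31-56.

Bladt, M. and Rodionov, I., 2023. Censored extreme value estimation. arXiv:2312.10499.

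Brahimi, B., Meraghni, D. and Necir, A., 2015. Nelson-Aalen tail product-limit process and extreme value index estimation under random censorship. arXiv:1502.03955.

Cheng, S., 1992. Large deviation theorem for Hill's estimator. \emph{Acta Math. Sinica (N.S.)} \textbf{8}, 243-254.

Deheuvels, P., Haeusler, E. and Mason, D.M., 1988. Almost sure convergence of the Hill estimator. \emph{Math. Proc. Cambridge Philos. Soc.} \textbf{104}, 371-381.

Delafosse, E. and Guillou, A., 2002. Almost sure convergence of a tail index estimator in the presence of censoring. \emph{C. R. Math. Acad. Sci. Paris} \textbf{335}, 375-380.

Dinwoodie, I.H., 1993. Large deviations for censored data. \emph{Ann. Statist.} \textbf{21}, 1608-1620.

Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A., 2008. Statistics of extremes under random censoring. \emph{Bernoulli} \textbf{14}, 207-227.

Etemadi, N., 1985. On some classical results in probability theory. \emph{Sankhy\=a Ser. A} \textbf{47}, 215-221.

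Gao, F. and Zhao, X., 2011. Delta method in large deviations and moderate deviations for estimators. \emph{Ann. Statist.} \textbf{39}, 1211-1240.

G\"osgens, M., van Parys, B.P.G. and Zwart, B., 2026. Large and moderate deviations for conservative tail-index estimation. arXiv:2609.31127.

de Haan, L. and Ferreira, A., 2006. \emph{Extreme Value Theory: An Introduction}. Springer.

Hill, B.M., 1975. A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} \textbf{3}, 1163-1174.

Mason, D.M., 1982. Laws of large numbers for sums of extreme values. \emph{Ann. Probab.} \textbf{10}, 754-764.

Nagaev, A.V., 1969. Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I. \emph{Theory Probab. Appl.} \textbf{14}, 51-64.

Necir, A., Guesmia, N.E. and Meraghni, D., 2026. Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

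Stute, W. and Wang, J.-L., 1993. The strong law under random censorship. \emph{Ann. Statist.} \textbf{21}, 1591-1607.

Worms, J. and Worms, R., 2014. New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. \emph{Extremes} \textbf{17}, 337-358.

Zhang, Y., Liu, J., Pan, Z. and Politis, D.N., 2018. $L_p$ and almost sure convergence of estimation on heavy tail index under random censoring. arXiv:1808.08320.

}
\end{document}
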